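# A DIRECT PROOF OF THE IZMAILOV–SOLODOV CONVERGENCE THEOREM FOR SINGULAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izmailov and Solodov introduced a Newton-type method for singular solutions of equations with a Lipschitzian first derivative. Under directional differentiability, semismoothness and nonsingularity assumptions, they proved that it converges locally superlinearly, and quadratically in the strongly semismooth case. We give a simpler proof of this theorem under the same assumptions. The nonsmooth part of the Newton residual turns out to be the directional derivative of an explicit continuous mapping, and one integration along a segment bounds it. The argument needs neither the calculus of generalized Jacobians nor the symmetry of second derivatives. For complementarity problems with twice continuously differentiable data, under the original regularity condition, an algebraic identity replaces even this integration. It yields the quadratic rate without Lipschitz continuity of the second derivative.

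**Key words.** singular solution, Newton method, semismoothness, Euler's identity, complementarity, superlinear convergence.

**AMS subject classifications.** 65H10, 49J52, 90C33

## 1. Introduction.

This note concerns the local convergence of a method for the equation

$$F(x)=0, \tag{1.1}$$

where $F:V\to\mathbf R^n$ has a Lipschitzian derivative on an open neighborhood $V\subset\mathbf R^n$ of a solution $\bar x$, and $F'(\bar x)$ may be singular. Such equations arise as smooth reformulations of complementarity problems without strict complementarity.

Near a singular solution, Newton's method typically converges only linearly. We refer to [5] for the smooth case and to [12, 4] for mappings with strongly semismooth derivatives. Izmailov and Solodov [6] restore fast convergence by passing from (1.1) to a nonsmooth equation built from $F$ and $F'$. Their main result is [6, Theorem 2.2]. The later works [2, 12, 4] treat other iterations, and the original proof of this theorem is the only one we know.

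That proof begins by showing that the iteration matrix belongs to a generalized Jacobian in the sense of Clarke [1]. A directional derivative of a matrix-valued mapping is represented through the generalized Jacobian of that mapping by [15, Lemma 2.2(ii)], which rests on the nonsmooth mean value theorem. The representing element is expanded as a convex combination of limits of second derivatives, and the symmetry of each of these derivatives is used. After that, the proof applies the semismooth approximation estimate [13], and handles perturbed matrices by a separate comparison of inverses.

We estimate the Newton residual directly. Let $\bar x=0$, and let $G$ be the singular part of $F$, defined in Section 2. The term to be bounded is exactly a directional derivative of

$$R(x)=G'(x)x-2G(x),$$

the defect in Euler's identity for mappings homogeneous of degree two. Semismoothness bounds the increments of $R$ along almost every segment with the given direction. Since $R$ is continuous, the bound holds along every such segment. Beyond elementary calculus, we use Fubini's theorem, dominated convergence, and Rademacher's theorem that a Lipschitzian mapping on an open subset of $\mathbf R^n$ is differentiable almost everywhere [3]. These tools already underlie the nonsmooth mean value theorem. Thus the argument through generalized Jacobians and second derivatives is removed, and no other machinery takes its place.

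Several ingredients are borrowed. The method and the theorem are from [6]. Passing from a residual estimate to convergence is the standard argument of Kummer [9], Qi [14], and Qi and Sun [15]. Sun and Sun [16] observed that the semismoothness estimate can be tested at points of differentiability. Integrating along almost every line and concluding by continuity is a classical device. It appears in [1] and, closest to our use, in the work of Tolstov and Minguzzi on mixed partial derivatives (see [11, Theorems 9 and 10]). The approximate relation $G'(x)x\approx 2G(x)$ is familiar from the analysis of Newton's method at singular points [5, 12]. What we add is the use of $R$ as an exact primitive of the residual.

Our notation is as follows. Norms are Euclidean norms and the associated operator norms, $E$ is the identity matrix, and $e^1,\dots,e^n$ are the coordinate vectors. We write $f'(x;p)$ for the one-sided directional derivative of a mapping $f$. The Clarke Jacobian $\partial f(x)$ is the convex hull of the limits of $f'(z)$ as $z\to x$ through points of differentiability. It contains $f'(x)$ whenever the latter exists.

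## 2. Convergence of the Method for Singular Equations.

We first recall the method. Fix $p\in\mathbf R^n$ and an $n\times n$ matrix $\bar P$ such that

$$\bar PF'(\bar x)=0, \tag{2.1}$$

and set

$$G(x)=\bar PF(x),\qquad \psi(x)=G'(x)p,\qquad A(x)=(G')'(x;p).$$

The mapping $\psi$ is Lipschitzian, and $\psi(\bar x)=0$. The regularized mapping and the iteration matrix are

$$\Phi(x)=QF(x)+\psi(x),\qquad H(x)=QF'(x)+A(x). \tag{2.2}$$

The choice $Q=E$ gives [6, (2.4), (2.8)], and $Q=E-\bar P$ gives [6, (2.11), (2.12)]. For a fixed $C\ge0$, consider the iteration

$$x^{k+1}=x^k-M_k^{-1}\Phi(x^k),\qquad \|M_k-H(x^k)\|\le C\|x^k-\bar x\|. \tag{2.3}$$

With $C=0$ this is the basic method [6, (2.7)], and in general it is the modified method [6, (2.13)]. The regularity assumption concerns the set

$$\Delta=\{\bar H\mid H(x^j)\to\bar H\ \text{for some sequence } x^j\to\bar x \text{ in } V\}.$$

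The mapping $\psi$ is *semismooth* at $\bar x$ if it is directionally differentiable there and

$$\sup_{W\in\partial\psi(z)}\|\psi(z)-\psi(\bar x)-W(z-\bar x)\|=o(\|z-\bar x\|).$$

It is *strongly semismooth* if the right-hand side can be replaced by $O(\|z-\bar x\|^2)$. This is the form of the definition used in [7]; Remark 2.1 covers the original form. All we need is the case $W=\psi'(z)$: for $z$ outside a set of measure zero,

$$\psi'(z)(z-\bar x)-\psi(z)=o(\|z-\bar x\|),\quad\text{respectively } O(\|z-\bar x\|^2). \tag{2.4}$$

The method uses $A$ rather than $\psi'$, and its iterates may lie in the exceptional set. The following lemma deals with both points.

**LEMMA 2.1.** *Let $G$ be any continuously differentiable mapping from an open set $U\subset\mathbf R^n$ to $\mathbf R^n$ such that $\psi=G'(\cdot)p$ is Lipschitzian. Suppose that*

$$\|\psi'(z)z-\psi(z)\|\le\eta\quad\text{for almost every } z\in U. \tag{2.5}$$

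*Then $\|A(x)x-\psi(x)\|\le\eta$ at every $x\in U$ where $A(x)=(G')'(x;p)$ exists.*

*Proof.* The mapping $R(y)=G'(y)y-2G(y)$ is continuous, and the product rule gives

$$R'(x;p)=A(x)x+\psi(x)-2\psi(x)=A(x)x-\psi(x).$$

It therefore suffices to prove that $\|R(x+tp)-R(x)\|\le t\eta$ whenever $t>0$ and $[x,x+tp]\subset U$.

Fix such a $t$, and write $z_s=y+sp$. For $y$ near $x$ and $\lambda$ near $1$, the fundamental theorem of calculus gives

$$\lambda^{-2}G(\lambda z_t)-\lambda^{-2}G(\lambda z_0)=\int_0^t\lambda^{-1}\psi(\lambda z_s)\,ds. \tag{2.6}$$

By Rademacher's theorem, $\psi'$ exists and satisfies (2.5) outside a Borel null set $N$. For each $s$, the set $\{y\mid z_s\in N\}$ is a translate of $N$. Hence, by Fubini's theorem, almost every $y$ has the property that $z_s\notin N$ for almost every $s$.

For such $y$, differentiate (2.6) at $\lambda=1$. The difference quotients of the integrand are uniformly bounded because $\psi$ is Lipschitzian, so dominated convergence yields

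$$R(y+tp)-R(y)=\int_0^t\bigl(\psi'(z_s)z_s-\psi(z_s)\bigr)\,ds.$$

Thus $\|R(y+tp)-R(y)\|\le t\eta$ for almost every $y$ near $x$. By continuity of $R$, the same holds for $y=x$. $\square$

We can now prove [6, Theorem 2.2].

**THEOREM 2.2.** *Let $F$ have a Lipschitzian derivative on a neighborhood $V$ of a solution $\bar x$ of (1.1), and let $\bar P$ satisfy (2.1). Assume that $A(x)$ exists for all $x\in V$ and that $\psi$ is semismooth at $\bar x$. Define $\Phi$ and $H$ by (2.2) with $Q=E$ or $Q=E-\bar P$, and assume that every matrix in $\Delta$ is nonsingular.*

*Then, for each $C\ge0$ and all $x^0$ close enough to $\bar x$, iteration (2.3) is well defined and converges to $\bar x$ superlinearly. If $\psi$ is strongly semismooth at $\bar x$, the convergence is quadratic.*

*Proof.* Translate the variables so that $\bar x=0$, and let $L$ be a Lipschitz constant of $F'$. For small $x\ne0$, apply Lemma 2.1 on the ball $U=\{z\mid\|z\|<2\|x\|\}$, with $\eta$ supplied by (2.4). We obtain

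$$A(x)x-\psi(x)=o(\|x\|),\quad\text{respectively } O(\|x\|^2). \tag{2.7}$$

At $x=0$ the left-hand side vanishes.

Call a matrix $M$ admissible at $x$ if $\|M-H(x)\|\le C\|x\|$. There is a constant $K$ such that, for all small $x$, every admissible $M$ is invertible with $\|M^{-1}\|\le K$. Otherwise there would be points $x^j\to0$, matrices $M_j$ admissible at $x^j$, and unit vectors $\xi^j$ with $M_j\xi^j\to0$. Since $\|A(x)\|\le L\|\bar P\|\|p\|$, the matrices $H(x^j)$ are bounded. Along a subsequence, $H(x^j)\to\bar H\in\Delta$ and $\xi^j\to\xi\neq0$. Then $\bar H\xi=0$, contrary to the assumption.

The next iterate $x^+=x-M^{-1}\Phi(x)$ satisfies

$$Mx^+=\bigl(M-H(x)\bigr)x+Q\bigl(F'(x)x-F(x)\bigr)+\bigl(A(x)x-\psi(x)\bigr).$$

As $F(0)=0$, we have $\|F'(x)x-F(x)\|\le L\|x\|^2/2$, and therefore

$$\|x^+\|\le K\bigl(C+\tfrac12L\|Q\|\bigr)\|x\|^2+K\|A(x)x-\psi(x)\|.$$

By (2.7), the right-hand side is $o(\|x\|)$, respectively $O(\|x\|^2)$. In particular, it is at most $\|x\|/2$ on a small ball about $0$. Iterates started in that ball remain there and converge at the stated rate. $\square$

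The next two remarks relate this proof to the formulation in [6].

**REMARK 2.1.** Estimate (2.4) also follows directly from the original definition of semismoothness [10, 15], without appeal to [13]. Let $\bar x=0$. That definition requires, for every $h$, that $Wh'$ have a limit $\ell(h)$ as $t\downarrow0$ and $h'\to h$, with $W\in\partial\psi(th')$. The mapping $\ell$ is positively homogeneous, and it is continuous because the limit allows $h'$ to vary. Compactness of the unit sphere then gives

$$\rho(z):=\psi'(z)z-\ell(z)=o(\|z\|)$$

at points of differentiability. Strong semismoothness in the sense of [15] gives $\rho(z)=O(\|z\|^2)$, with $\ell=\psi'(0;\cdot)$. By the theorems of Rademacher and Fubini, $\psi(z)=\int_0^1\psi'(sz)z\,ds$ for almost every small $z$. Hence, almost everywhere near $0$,

$$\psi'(z)z-\psi(z)=\rho(z)-\int_0^1\rho(sz)\,\frac{ds}{s},$$

which implies both cases of (2.4).

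**REMARK 2.2.** We did not use the inclusion $H(x)\in\partial\Phi(x)$ of [6, Lemma 2.1], but it is easily recovered. Set $\lambda=1$ in (2.6) and differentiate with respect to $y$. For almost every $y$ near $x$, this gives

$$\frac{G'(y+tp)-G'(y)}{t}=\frac1t\int_0^t\psi'(z_s)\,ds.$$

Given $\varepsilon>0$, the integrand lies within distance $\varepsilon$ of the compact convex set $\partial\psi(x)$ once $t$ and $\|y-x\|$ are small. So does its average. Letting $y\to x$, then $t\downarrow0$, and then $\varepsilon\downarrow0$, we get $A(x)\in\partial\psi(x)$. Since $QF$ is continuously differentiable, $H(x)\in\partial\Phi(x)$.

## 3. Application to the Nonlinear Complementarity Problem.

Let $\bar x$ solve

$$x\ge0,\qquad g(x)\ge0,\qquad\langle g(x),x\rangle=0, \tag{3.1}$$

where $g$ is twice continuously differentiable near $\bar x$. The reformulation treated in [6] is (1.1) with

$$F_i(x)=2g_i(x)x_i-m_i(x)^2,\qquad m_i(x)=\min\{0,g_i(x)+x_i\}.$$

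Its derivative has the rows

$$F_i'(x)=2\bigl(x_i-m_i(x)\bigr)g_i'(x)+2\bigl(g_i(x)-m_i(x)\bigr)e^i, \tag{3.2}$$

so $F'$ is Lipschitzian and directionally differentiable near $\bar x$. Partition the indices into

$$I_0=\{i\mid \bar x_i=g_i(\bar x)=0\},\qquad I_1=\{i\mid\bar x_i>0\},\qquad I_2=\{i\mid g_i(\bar x)>0\}.$$

On these three sets, $F_i'(\bar x)$ equals $0$, $2\bar x_ig_i'(\bar x)$ and $2g_i(\bar x)e^i$, respectively. Thus (2.1) holds for the orthogonal projector $\bar P$ onto the span of $e^i$, $i\in I_0$. The components of $\psi$ and the rows of $A$ with $i\notin I_0$ vanish.

In this setting the residual can be computed explicitly by selecting an active smooth piece, as in Kojima and Shindo [8]. Fix $i\in I_0$, and put $\alpha_i=\langle g_i'(x),p\rangle$. Let $\sigma_i=1$ if $g_i(x)+x_i<0$, or if $g_i(x)+x_i=0$ and $\alpha_i+p_i<0$. Let $\sigma_i=0$ otherwise. Then

$$m_i(x)=\sigma_i\,(g_i(x)+x_i),\qquad m_i'(x;p)=\sigma_i\,(\alpha_i+p_i).$$

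Define the coefficients

$$(u_i,v_i)=\begin{cases}2(p_i,\alpha_i)&\text{if }\sigma_i=0,\\-2(\alpha_i,p_i)&\text{if }\sigma_i=1,\end{cases}$$

which depend on $x$ and are bounded near $\bar x$. From (3.2) we obtain

$$\begin{aligned}\psi_i(x)&=u_i\,g_i(x)+v_i\,x_i,\\ A_i(x)&=u_i\,g_i'(x)+v_i\,e^i+2\bigl(x_i-m_i(x)\bigr)g_i''(x)p.\end{aligned} \tag{3.3}$$

The last term is $O(\|x-\bar x\|)$. Omitting it, with $Q=E-\bar P$, gives the truncated method [6, (3.9), (3.10)], which is therefore an instance of (2.3). That method linearizes a combination of the equations $g_i(x)=0$ and $x_i=0$, both valid at $\bar x$. In this respect it resembles the active-set methods of [2].

The following statement contains [6, Theorem 3.1], where the quadratic rate is obtained under the additional assumption that $g''$ is Lipschitzian.

**THEOREM 3.1.** *Let $g$ be twice continuously differentiable near a solution $\bar x$ of (3.1). Let $p\in\mathbf R^n$ be such that, for every partition $I_0=J_1\cup J_2$, the vectors*

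$$\begin{array}{ll}\langle g_i'(\bar x),p\rangle g_i'(\bar x)+p_ie^i,& i\in J_1,\\ p_ig_i'(\bar x)+\langle g_i'(\bar x),p\rangle e^i,& i\in J_2,\\ g_i'(\bar x),& i\in I_1,\\ e^i,& i\in I_2,\end{array} \tag{3.4}$$

*are linearly independent. Then, with $F$ and $\bar P$ as above, either choice of $Q$, and any $C\ge0$, iteration (2.3) is locally well defined and converges to $\bar x$ quadratically.*

*Proof.* For $i\in I_0$ we have $\bar x_i=g_i(\bar x)=0$, so (3.3) and Taylor's formula give

$$\langle A_i(x),x-\bar x\rangle-\psi_i(x)=u_i\bigl(\langle g_i'(x),x-\bar x\rangle-g_i(x)\bigr)+O(\|x-\bar x\|^2)=O(\|x-\bar x\|^2).$$

After translation, this is the quadratic case of (2.7).

Now let $x^j\to\bar x$ and $H(x^j)\to\bar H$. Passing to a subsequence, we may assume that each $\sigma_i$ is constant. Set $J_1=\{i\in I_0\mid\sigma_i=1\}$ and $J_2=I_0\setminus J_1$. Since $QF'(\bar x)=F'(\bar x)$, formula (3.3) shows that the rows of $\bar H$ are nonzero multiples of the vectors (3.4). Hence every matrix in $\Delta$ is nonsingular.

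The proof of Theorem 2.2 used semismoothness only to obtain (2.7), so the rest of that proof applies unchanged. $\square$

## 4. Concluding Remarks.

The convergence theorem of Izmailov and Solodov follows from the identity $A(x)x-\psi(x)=R'(x;p)$, written with the solution at the origin. One integration turns the almost everywhere estimate provided by semismoothness into an estimate valid at every iterate. The usual Newton argument then covers both regularizations, with exact or perturbed matrices, at once. For the complementarity reformulation, (3.3) gives the residual estimate without measure theory. Under condition (3.4), twice continuously differentiable data are enough for the quadratic rate.
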